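\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newcommand{\mx}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rem}{Remark}

\title{Minimax rates for nonnegative matrix recovery\\ from temporal aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electricity meters report total consumption between reading dates, and nonnegative matrix factorization, with or without side information, has been proposed to recover the underlying time series. We determine how well this can be done when the reading dates form a renewal process. For $n_1$ periods, $n_2\ge n_1$ meters and nonnegative rank $k$, the minimax mean squared error is $\min(1,k\kappa/n_1)$ up to one logarithmic factor, where $\kappa$ is an explicit Fourier functional of the law of the gaps. No incoherence, separability or conditioning is assumed, and the bounds extend to factors with side information. For mean gap $h$ and noise level $\sigma$, the constant $\kappa$ is infinite for periodic readings. It is of order $h^3/J^2+\sigma^2h^2$ when each gap is perturbed by up to $J$ periods, and $h+\sigma^2h^2/\log h$ for uniformly random dates. Often reading a meter twice in a row gives $h+\sigma^2h$, the best possible order. A polynomial-time estimator attains the rate when there are polynomially more meters than periods.
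\end{abstract}

\section{Introduction}

A utility that reads each meter once a month may still need the daily consumption of its clients. Mei, De Castro, Goude and H\'ebrail \cite{mei17} proposed to recover it by nonnegative matrix factorization (NMF). With Aza\"is \cite{mei19}, they then made the factors depend on side information, such as the temperature or the type of client. Their theory concerns the convergence of algorithms and the uniqueness of the factorization of a completely observed matrix. The evidence that aggregates allow recovery is experimental. It suggests that random reading dates work better than the periodic ones used in practice.

In this work, we find how the achievable accuracy depends on the reading schedule. The schedule enters through two quantities. The first measures how long the readings of one meter can stay locked to a fixed cycle. The second measures how much noise is amplified at the frequency that the aggregates attenuate most. Either one can dominate, and neither periodic nor uniformly random reading is optimal.

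This section states the model and the results, and discusses the literature. Section~\ref{sec:ident} studies which signals a schedule can distinguish, and proves the lower bound. Section~\ref{sec:algo} gives two estimators that match it. Section~\ref{sec:schedules} evaluates the rate for specific schedules.

\subsection{General model definition}

The unknown matrix $\mx V^*\in\R^{n_1\times n_2}$ has one row per period and one column per meter, with $n_1\ge2$.

\subsubsection*{The measurements}

Let $L$ be a random positive integer with law $(p_\ell)$ and mean $h\ge2$. A \emph{schedule} is a stationary renewal process on $\Z$ with gaps distributed as $L$. Thus each date is a reading with probability $1/h$, and the gaps that follow a reading are independent copies of $L$. The meters have independent schedules, which are observed.

Together with the dates $0$ and $n_1$, the readings of meter $j$ cut $\{1,\dots,n_1\}$ into \emph{windows} $I=(t,t']$. For each of these windows we observe
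\[
b_{I,j}=\sum_{t\in I}\big(V^*_{tj}+\sigma\xi_{tj}\big),
\]
where the $\xi_{tj}$ are independent standard Gaussian variables, independent of the schedules. The noise level $\sigma\ge0$ and the law of $L$ are known.

We fix $K\ge1$ and use two regularity assumptions.
\begin{itemize}
\item[(A)] For some integer $H\le Kh$, we have $\Pb(L>x+H)\le\frac12\Pb(L>x)$ for all $x\ge0$.
\item[(B)] Either $\sigma^2L\ge1/K$ almost surely, or $\sigma^2L\le K$ almost surely.
\end{itemize}
Assumption (A) covers geometric gaps and all gaps bounded by a multiple of $h$. It gives $\Pb(L>iH)\le2^{-i}$. Assumption (B) holds for every $L$ if $\sigma=0$ or $\sigma\ge1$, and for every $\sigma$ if $h/K\le L\le Kh$. Throughout, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ are positive and depend only on $K$.

\subsubsection*{The matrices}

Let $2\le k\le n_1$. Given features $\mx X_r\in\R^{n_1\times d_1}$ and $\mx X_c\in\R^{n_2\times d_2}$, let $\mathcal V(\mx X_r,\mx X_c)$ be the set of matrices
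\[
\mx V=(\mx X_r\mx B_r)_+(\mx X_c\mx B_c)_+^\top,\qquad \mx B_r\in\R^{d_1\times k},\quad \mx B_c\in\R^{d_2\times k},
\]
whose entries are at most $1$. This is the model of \cite{mei19} with linear links. Spline links are obtained by using the spline basis as features. With identity features, $\mathcal V$ consists of all matrices of nonnegative rank at most $k$ with entries in $[0,1]$. The minimax risk is
\[
\mathcal R(\mx X_r,\mx X_c)=\inf_{\hat{\mx V}}\ \sup_{\mx V^*\in\mathcal V(\mx X_r,\mx X_c)}\frac{\E\|\hat{\mx V}-\mx V^*\|_F^2}{n_1n_2}.
\]

\subsection{Main results}

\begin{definition}
For $0<\omega\le\pi$, let $e_0(\omega)=\E\sin^2(\omega L/2)$ and $e_1(\omega)=\E[\sin^2(\omega L/2)/L]$. The \emph{aliasing length} and the \emph{noise length} of the schedule are
\[
\tau=h\sup_{0<\omega\le\pi}\frac{\min(1,h^2\omega^2)}{e_0(\omega)},
\qquad
\nu=\sigma^2h\sup_{0<\omega\le\pi}\frac{\sin^2(\omega/2)}{e_1(\omega)},
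\]
with $\nu=0$ if $\sigma=0$. We set $\kappa=\tau+\nu$.
\end{definition}

Taking $\omega=\pi$ shows that $\tau\ge h$ and $\nu\ge\sigma^2h$. Moreover, $\kappa$ is finite exactly when the possible values of $L$ have greatest common divisor $1$.

\begin{theo}\label{th:main}
Assume (A).
\begin{enumerate}
\item If (B) holds, then for all features,
\[
\mathcal R(\mx X_r,\mx X_c)\lesssim\frac{\kappa\,k(d_1+d_2)\log(n_1n_2)}{n_1n_2}.
\]
\item If $d_1\ge k$ and $d_2\le n_2$, there are features for which
\[
\mathcal R(\mx X_r,\mx X_c)\gtrsim\frac{d_2}{n_2}\min\Big(1,\frac{k\kappa}{n_1}\Big).
\]
\item If (B) holds and $n_2\ge n_1$, then without side information
\begin{equation}\label{eq:law}
\min\Big(1,\frac{k\kappa}{n_1}\Big)\lesssim\mathcal R(\mx I_{n_1},\mx I_{n_2})\lesssim\min\Big(1,\frac{k\kappa\log n_2}{n_1}\Big).
\end{equation}
\end{enumerate}
\end{theo}

The first two bounds match up to the logarithm when $k\le d_1\le d_2\le n_2$ and $n_1\ge k\kappa$. The lower bound in \eqref{eq:law} holds even if the temporal factors are given to the estimator. Row features therefore cannot improve the worst case.

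Table~\ref{table} lists the values of $\kappa$ for four schedules with the same number of readings. Perturbing each gap by one period already makes consistent recovery possible, but it requires a history of about $kh^3$ periods. For $\sigma\ge1$, a perturbation of size $\sqrt h/\sigma$ is necessary and sufficient to match uniformly random dates, up to logarithms. Paired readings gain a further factor $h/\log h$ in $\kappa$ over random dates.

\begin{table}[ht]
\centering
\caption{The constant $\kappa$ for four schedules with mean gap $h$.}\label{table}
\smallskip
\begin{tabular}{lll}
\toprule
Schedule & Gap $L$ & Order of $\kappa$\\
\midrule
Periodic & $h$ & $\infty$\\
Perturbed & uniform on $\{h-J,\dots,h+J\}$, $1\le J\le h/2$ & $h^3/J^2+\sigma^2h^2$\\
Random & geometric & $h+\sigma^2h^2/\log h$\\
Paired & $1$ with probability $\frac12$, else uniform on $\{1,\dots,4h-3\}$ & $h+\sigma^2h$\\
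\bottomrule
\end{tabular}
\end{table}

The estimator behind Theorem~\ref{th:main} performs an exhaustive search. With many meters, this can be avoided.

\begin{theo}\label{th:fast}
Assume (A), (B) and $n_2\ge n_1^7$. Algorithm~\ref{algo} runs in polynomial time and does not need to know $k$. For every $\mx V^*$ of rank at most $k$ with entries in $[-1,1]$, its output satisfies
\[
\frac{\E\|\hat{\mx V}-\mx V^*\|_F^2}{n_1n_2}\lesssim\frac{k\kappa\log n_1}{n_1}.
\]
\end{theo}

\subsection{Prior works}

Regression methods for temporal disaggregation go back to Chow and Lin \cite{chow}. The low-rank formulation with meter-specific windows is due to \cite{mei17,mei19}. Related work treats tensors observed through several aggregated views \cite{prema,grate} and NMF for forecasting \cite{decastro}. We know of no earlier recovery rate, upper or lower, for the measurements considered here.

Much more is known when individual entries are sampled independently. This includes minimax rates \cite{klt}, optimal exact recovery under incoherence \cite{hariri,yan}, recovery of most rows and columns without incoherence \cite{kelner}, and results with side information \cite{yangma} or dependent noise \cite{alquier}. Meter readings do reveal entries of the matrix of cumulative sums. However, the entries of that matrix grow with $n_1$, its noise is a random walk, and the sampled positions in a column can stay dependent for a long time. These features determine the rate.

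The closest idea comes from sampling theory. Shapiro and Silverman \cite{shapiro} used the characteristic function of the gaps to decide whether renewal sampling determines the spectrum of a stationary process. They also showed that jitter around a fixed grid does not remove aliasing. Our results can be read as a quantitative counterpart for deterministic signals, aggregated measurements and finite samples.

Several of our tools are classical. The comparison of relative entropy with a Dirichlet form follows Donsker and Varadhan \cite{dv}, and the analysis of least squares follows Barron and Cover \cite{bc}. Estimating a pooled covariance and then predicting each curve linearly is standard in functional data analysis \cite{yao}, as are log-determinant bounds for Gaussian priors \cite{seeger}. The main new steps are Theorem~\ref{th:key} and its converse, Lemma~\ref{lem:hidden}.

\section{Identifiability from temporal aggregates}\label{sec:ident}

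Consider first a single meter. For $\delta\in\R^{n_1}$, write $\delta(I)=\sum_{t\in I}\delta_t$ and define
\[
Y(\delta)=\sum_{\text{windows }I}w_{|I|}\,\delta(I)^2,\qquad
w_\ell=\frac1{1+\sigma^2\ell},\qquad
N(\delta)=\sum_t\min(1,\delta_t^2).
\]
The random variable $Y(\delta)$ measures how visible $\delta$ is in the data. For a matrix, $Y$ and $N$ denote the sums over the columns, each column having its own schedule.

\subsection{Every large signal is visible}

\begin{theo}\label{th:key}
Under (A) and (B), every $\delta\in\R^{n_1}$ satisfies
\[
\E\exp\big(-Y(\delta)/8\big)\le\exp\big(-c\,N(\delta)/\kappa\big).
\]
\end{theo}

By independence, the same inequality holds for matrices. We may assume that $\kappa<\infty$. For positive weights $v=(v_\ell)$ and a sequence $y:\Z\to\mathbb C$, let
\[
\mathcal E_v(y)=\sum_{t\in\Z}\sum_{\ell\ge1}p_\ell v_\ell\,|y_{t+\ell}-y_t|^2 .
\]

\begin{lemma}\label{lem:poincare}
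For every integer $r\ge1$,
\[
\sum_t|y_{t+r}-y_t|^2\le\mathcal E_v(y)\,\sup_{0<\omega\le\pi}\frac{\sin^2(r\omega/2)}{\E[v_L\sin^2(\omega L/2)]}.
\]
\end{lemma}

\begin{proof}
Suppose that $\mathcal E_v(y)<\infty$. Then $y_{\cdot+\ell}-y$ is square summable whenever $p_\ell>0$. Since $1$ is an integer combination of such $\ell$, so is $y_{\cdot+1}-y$. Let $F$ be its Fourier transform. For every $r$, Parseval's identity gives
\[
\sum_t|y_{t+r}-y_t|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|F(\omega)|^2\,\frac{\sin^2(r\omega/2)}{\sin^2(\omega/2)}\,d\omega .
\]
Apply this to each term of $\mathcal E_v(y)$ and compare the integrands.
\end{proof}

Lemma~\ref{lem:poincare} controls the mean of $Y(\delta)$. Theorem~\ref{th:key} must also rule out unlucky schedules that steer around the signal. We bound the entropy cost of such steering.

\begin{proof}[Proof of Theorem~\ref{th:key}]
Let $P$ be the law of the schedule on $\Z$. Let $Q$ have density proportional to $e^{-Y(\delta)/8}$ with respect to $P$, and let $D=\mathrm{KL}(Q\|P)$. The density is bounded above and away from zero, and
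\[
-\log\E e^{-Y(\delta)/8}=\tfrac18\E_QY(\delta)+D .
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
N(\delta)\lesssim\kappa\,\big(\E_QY(\delta)+D\big).
\end{equation}
We use the Gibbs inequality $D\ge\E_Qf-\log\E_Pe^f$, valid for bounded $f$.

Let $\mu(t)$ be the $Q$-probability that $t$ is a reading, and put $a_t=\sqrt{\mu(t)}$. Let $\mu(t,\ell)$ be the $Q$-probability that $t$ and $t+\ell$ are consecutive readings.

\medskip\noindent\emph{Step 1: the gaps under $Q$.}
For $p_\ell>0$, let $u(t,\ell)=\mu(t,\ell)/(\mu(t)p_\ell)$, so that $\sum_\ell p_\ell u(t,\ell)=1$. Let $f$ be the sum of $\log u(t,L_t)$ over the readings $t\in[-R,R]$, where $L_t$ is the gap that follows $t$. Conditioning successively on the readings gives $\E_Pe^f=1$. Hence
\[
D\ge\sum_{|t|\le R}\mu(t)\,\mathrm{KL}\Big(\frac{\mu(t,\cdot)}{\mu(t)}\,\Big\|\,p\Big).
\]
Recall that $\mathrm{KL}(q\|p)\ge\sum_\ell(\sqrt{q_\ell}-\sqrt{p_\ell})^2$, and let $R\to\infty$. Since $P$ is invariant under time reversal, the same argument applies to the gap that precedes a reading. We obtain
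\begin{equation}\label{eq:hell}
\sum_{t,\ell}\big(\sqrt{p_\ell}\,a_t-\sqrt{\mu(t,\ell)}\big)^2\le D,
\qquad
\sum_{t,\ell}\big(\sqrt{p_\ell}\,a_{t+\ell}-\sqrt{\mu(t,\ell)}\big)^2\le D .
\end{equation}
In particular, with unit weights,
\begin{equation}\label{eq:Ea}
\mathcal E_1(a)\le4D .
\end{equation}

\medskip\noindent\emph{Step 2: few dates are avoided under $Q$.}
Call a date $t$ \emph{low} if $\mu(t)\le1/(64H)$. We show that
\begin{equation}\label{eq:low}
\#\{\text{low dates}\}\lesssim\tau D .
\end{equation}
Cut $\Z$ into consecutive blocks of $H$ dates. Call a block \emph{skipped} if it contains a reading with $Q$-probability at most $1/4$. By (A), under $P$ a block contains a reading with probability at least $1/2$, conditionally on everything before it.

Take any $r$ skipped blocks, and let $f$ be $\log3$ times the number of them that contain no reading. Then $\E_Pe^f\le2^r$ and $\E_Qf\ge\frac34r\log3$, so $D\ge r/8$. The skipped blocks thus contain at most $8HD\lesssim\tau D$ dates in total.

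In any other block $B$, the mean of $a_t^2$ is at least $\rho^2$, where $\rho=1/(2\sqrt H)$. Low dates are those with $a_t\le\rho/4$. Let $\bar a$ be the mean of $a_t$ on $B$, and let $S_B=\sum_{t\in B}(a_t-\bar a)^2$. If $\bar a\ge\rho/2$, each low date contributes at least $\rho^2/16$ to $S_B$. If $\bar a<\rho/2$, then $S_B\ge\frac34H\rho^2$. In both cases $B$ has at most $16S_B/\rho^2=64HS_B$ low dates. Finally,
\[
\sum_BS_B=\frac1H\sum_B\sum_{\substack{s,t\in B\\ s<t}}(a_t-a_s)^2
\le\max_{1\le r\le H}\sum_t(a_{t+r}-a_t)^2
\le K^2\,\frac\tau h\cdot4D .
\]
The last step uses Lemma~\ref{lem:poincare}, \eqref{eq:Ea} and $\sin^2(r\omega/2)\le K^2\min(1,h^2\omega^2)$. This proves \eqref{eq:low}.

\medskip\noindent\emph{Step 3: the signal on the other dates.}
Extend $\delta$ by zero and let $s_t=\sum_{t'\le t}\delta_{t'}$. Cutting a gap at $0$ or $n_1$ keeps the sum of $\delta$ and can only increase the weight. Hence
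\[
\sum_{t,\ell}\mu(t,\ell)\,w_\ell\,(s_{t+\ell}-s_t)^2\le\E_QY(\delta).
\]
For $\lambda\in[0,1]$, put $x_t=e^{\mathrm i\lambda s_t}$ and $y_t=a_tx_t$. We have
\begin{multline*}
\sqrt{p_\ell}\,(y_{t+\ell}-y_t)=\sqrt{\mu(t,\ell)}\,(x_{t+\ell}-x_t)\\
+\big(\sqrt{p_\ell}\,a_{t+\ell}-\sqrt{\mu(t,\ell)}\big)x_{t+\ell}
-\big(\sqrt{p_\ell}\,a_t-\sqrt{\mu(t,\ell)}\big)x_t .
\end{multline*}
Since $|x_t|=1$, $|x_{t+\ell}-x_t|\le|s_{t+\ell}-s_t|$ and $w_\ell\le1$, it follows from \eqref{eq:hell} that
\[
\mathcal E_w(y)\le3\,\E_QY(\delta)+6D .
\]
Let $M=\sup_\omega\sin^2(\omega/2)/\E[w_L\sin^2(\omega L/2)]$. Note that $a_t|x_{t+1}-x_t|\le|y_{t+1}-y_t|+|a_{t+1}-a_t|$. Lemma~\ref{lem:poincare} with $r=1$, applied to $y$ and to $a$, then gives
\[
\sum_t\mu(t)\,|x_{t+1}-x_t|^2\le2M\big(\mathcal E_w(y)+\mathcal E_w(a)\big)\le20M\big(\E_QY(\delta)+D\big).
\]
The average of $|x_t-x_{t-1}|^2$ over $\lambda\in[0,1]$ is $2(1-\sin\delta_t/\delta_t)\ge\frac27\min(1,\delta_t^2)$. Separating the low dates from the others, we get
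\[
N(\delta)\lesssim hM\big(\E_QY(\delta)+D\big)+\tau D .
\]
If $\sigma^2L\ge1/K$, then $w_L\gtrsim1/(\sigma^2L)$ and $hM\lesssim\nu$. If $\sigma^2L\le K$, then $w_L\gtrsim1$ and $hM\lesssim\tau$. This proves \eqref{eq:goal}.
\end{proof}

\begin{rem}
Assumption (B) was used only in the last paragraph. Without it, all our upper bounds hold with $\tau+hM$ in place of $\kappa$.
\end{rem}

\subsection{Identifiability of low-rank matrices}

We use the following form of Warren's bound \cite{warren,pollack}: $r\ge1$ real polynomials of degree at most $2$ in $q$ variables realize at most $(Cr)^q$ sign patterns in $\{-,0,+\}^r$.

\begin{proposition}
Assume (A) and $\sigma=0$. With probability at least $1-1/(n_1n_2)$, any two real matrices of rank at most $k$ that have the same aggregates differ in at most $C\tau k(n_1+n_2)\log(n_1n_2)$ entries.
\end{proposition}

\begin{proof}
Fix a matrix $\Delta$ with $\|\Delta\|_0$ nonzero entries. Apply Theorem~\ref{th:key} to $\lambda\Delta$ and let $\lambda\to\infty$. All the measured aggregates of $\Delta$ vanish with probability at most $\exp(-c\|\Delta\|_0/\tau)$.

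This event and the number $\|\Delta\|_0$ depend only on which interval sums of the columns of $\Delta$ vanish. For rank at most $2k$, these sums are at most $n_1^2n_2$ quadratic polynomials in the $2k(n_1+n_2)$ entries of the factors. A union bound over their sign patterns concludes.
\end{proof}

\subsection{Signals that the schedule cannot see}

We now show that $\kappa$ is the right scale in Theorem~\ref{th:key}.

\begin{lemma}\label{lem:hidden}
Assume (A). There are an integer $m$ with $c\min(n_1,\kappa)\le m\le n_1$ and a vector $z\in[-1,1]^m$ with $\|z\|^2\ge cm$ that have the following property. If $z$ is placed on any $m$ consecutive periods and extended by zero, then with probability at least $c$,
\begin{equation}\label{eq:hidden}
\sum_{\text{windows }I}\frac{z(I)^2}{|I|}\le C\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
We take $z_t=s_t-s_{t-1}$, where $s$ vanishes outside $0<t<m$. Then $z(I)=s_{t'}-s_t$ for $I=(t,t']$. By stationarity we may count dates from the start of the pattern. Wherever the pattern is placed, $s$ vanishes at the two forced reading dates.

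We first dispose of low frequencies. By (A), $\E L^4\lesssim h^4$. Since $\sin^2x\ge x^2-x^4/3$, there is $c_0\in(0,1]$, depending only on $K$, such that
\[
e_0(\omega)\ge h^2\omega^2/8,\qquad e_1(\omega)\ge h\omega^2/8\qquad\text{for }\omega\le c_0/h .
\]
These frequencies contribute at most $8h$ to $\tau$. They contribute at most $2\sigma^2$ to $\nu$, which is no more than $\omega=\pi$ does.

Let $m_0=\min(n_1,\kappa)$, and let $C_1$ be a sufficiently large constant.

\medskip\noindent\emph{Case 1: $m_0\le C_1h$.}
Take $m=\min(n_1,\lfloor h/2\rfloor+1)\ge2$ and $s_t=(-1)^t/2$ for $0<t<m$. The expected number of readings in $(0,m)$ is at most $1/2$. With probability at least $1/2$ there are none, and then every $z(I)$ is zero.

\medskip\noindent\emph{Case 2: $C_1h<m_0\le2\tau$.}
There is $\omega\in[c_0/h,\pi]$ with $e_0(\omega)\le4h/m_0$. Let $X\in(-\pi,\pi]$ be congruent to $\omega L$ modulo $2\pi$, so that $\E X^2\le\pi^2e_0(\omega)$. We remove the drift by setting
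\[
\omega'=\omega-\frac{\E X}h,\qquad X'=X-\frac{\E X}h\,L .
\]
Then $X'\equiv\omega'L\pmod{2\pi}$, $\E X'=0$ and $\E X'^2\lesssim h/m_0$. For $C_1$ large we also have $|\omega'-\omega|\le\omega/2$, so $\sin(\omega'/2)\gtrsim1/h$.

Call $\omega't\bmod2\pi$ the phase of $t$, and take $m=\lfloor c_1m_0\rfloor$. Starting from the first reading after $0$, the phase of the readings moves by independent copies of $X'$. Stop this martingale at the first reading that is at least $m$. The expected number of steps is at most $m/h$, so its total variance is at most $Cm/m_0$. By Doob's inequality, for a small enough constant $c_1$ it leaves $[-\pi/8,\pi/8]$ with probability at most $1/32$.

Some arc of length $\pi/8$ contains the initial phase with probability at least $1/16$. Hence there is a fixed arc $\Theta$ of length $3\pi/8$ such that, with probability at least $1/32$, all readings in $(0,m)$ have their phase in $\Theta$. For $0<t<m$, let $s_t=(-1)^t/2$ if the phase of $t$ is outside $\Theta$, and $s_t=0$ otherwise. On this event every $z(I)$ is zero.

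It remains to bound $\|z\|$ from below. Let $\varphi$ be the fraction of the dates in $(0,m)$ whose phase is in $\Theta$. Project $\sum_{0<t<m}e^{\mathrm i\omega't}$ on the midpoint of $\Theta$. Since $\cos(3\pi/16)\ge4/5$, for $C_1$ large we get
\[
\tfrac45\varphi-(1-\varphi)\le\frac1{(m-1)\sin(\omega'/2)}\le\tfrac15 .
\]
Thus $\varphi\le2/3$. As $|z_t|\ge1/2$ whenever $s_t\ne0$, we have $\|z\|^2\ge(m-1)/12$.

\medskip\noindent\emph{Case 3: $m_0>C_1h$ and $m_0>2\tau$.}
Now $\nu\ge m_0/2$, so there is $\omega\in[c_0/h,\pi]$ with
\begin{equation}\label{eq:e1}
e_1(\omega)\le\sigma^2h\omega^2/m_0 .
\end{equation}
The Cauchy--Schwarz inequality gives $e_0^2\le he_1$, and the definition of $\tau$ gives $e_0(\omega)\ge c_0^2h/\tau$. Hence $e_1(\omega)\gtrsim h/m_0^2$, and \eqref{eq:e1} yields
\begin{equation}\label{eq:taper}
\sigma^2\omega^2m_0\gtrsim1 .
\end{equation}
Take $m=\lfloor m_0\rfloor$ and
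\[
g_t=\big(\min\{1,\,3t/m,\,3(m-t)/m\}\big)_+,\qquad s_t=\frac{g_t\,e^{\mathrm i\omega t}}{2\omega}.
\]
For $C_1$ large we have $m\omega\ge3$, so $|s_t-s_{t-1}|\le1$. Where $g_t=g_{t-1}=1$, we have $|s_t-s_{t-1}|\ge1/\pi$. One of the real and imaginary parts of $s_t-s_{t-1}$ therefore has squared norm at least $cm$. Let $z$ be that part. For a window $I=(t,t']$,
\[
\omega\,|z(I)|\le\min(g_t,g_{t'})\,|\sin(\omega|I|/2)|+|g_{t'}-g_t| .
\]
The first term vanishes unless $t$ and $t'$ are consecutive renewal dates in $(0,m)$. For the second, Cauchy--Schwarz gives $\sum_I|g_{t'}-g_t|^2/|I|\le\sum_t|g_t-g_{t-1}|^2\le9/m$. By \eqref{eq:e1} and \eqref{eq:taper},
\[
\E\sum_I\frac{z(I)^2}{|I|}\le\frac{2m\,e_1(\omega)}{h\omega^2}+\frac{18}{m\omega^2}\lesssim\sigma^2 .
\]
Markov's inequality gives \eqref{eq:hidden}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Take $k'=\min(\lfloor k/2\rfloor,\lfloor n_1/m\rfloor)$ disjoint intervals of $m$ periods. For $\theta\in\{\pm1\}^{k'\times d_2}$, give meter $j\le d_2$ the profile $(1+\theta_{ij}z)/2$ on interval $i$. Set all other entries to zero.

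These matrices belong to $\mathcal V(\mx X_r,\mx X_c)$ if $\mx X_r$ has the $2k'$ nonnegative profiles among its columns and $\mx X_c$ consists of the first $d_2$ columns of $\mx I_{n_2}$. For $d_2=n_2$ they also belong to $\mathcal V(\mx I_{n_1},\mx I_{n_2})$.

Changing one sign $\theta_{ij}$ shifts the aggregates of meter $j$ by $\pm z(I)$ and leaves the other meters unchanged. Given a schedule that satisfies \eqref{eq:hidden}, the two laws of the data are either equal or Gaussian at Mahalanobis distance at most $\sqrt C$. Their total variation distance, including the randomness of the schedules, is therefore at most $1-c$. By Assouad's lemma \cite[Section 2.7]{tsybakov}, every estimator has, for some $\theta$,
\[
\E\|\hat{\mx V}-\mx V^*\|_F^2\gtrsim k'd_2\|z\|^2\gtrsim d_2\min(n_1,k\kappa).\qedhere
\]
\end{proof}

\section{Estimation algorithms}\label{sec:algo}

\subsection{Weighted least squares with side information}

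Define the criterion
\[
\Phi(\mx V)=\sum_j\ \sum_{\text{windows }I\text{ of meter }j}w_{|I|}\Big(b_{I,j}-\sum_{t\in I}V_{tj}\Big)^2 .
\]
The next result applies to any family of link functions that can be discretized. It does not require $\mx V^*$ to belong to the model.

\begin{proposition}\label{prop:oracle}
Assume (A) and (B). Let $\mathcal N$ be a finite subset of $[-1,1]^{n_1\times n_2}$, and let $\hat{\mx V}$ minimize $\Phi$ over $\mathcal N$. For every $\mx V^*\in[-1,1]^{n_1\times n_2}$,
\[
\E\|\hat{\mx V}-\mx V^*\|_F^2\lesssim\kappa\Big(\log|\mathcal N|+\min_{\mx V\in\mathcal N}\E Y(\mx V-\mx V^*)\Big).
\]
\end{proposition}

\begin{proof}
Fix $\mx V$, and put $\Delta=\mx V-\mx V^*$ and $G(\mx V)=\Phi(\mx V)-\Phi(\mx V^*)$. Given the schedules, $G(\mx V)$ is Gaussian with mean $Y(\Delta)$. Its variance is at most $4Y(\Delta)$, because $w_\ell\sigma^2\ell\le1$. Theorem~\ref{th:key} and the bound $N(\Delta)\ge\|\Delta\|_F^2/4$ give
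\[
\E e^{-G(\mx V)/4}\le\E e^{-Y(\Delta)/8}\le e^{-c\|\Delta\|_F^2/\kappa}.
\]
Summing over $\mathcal N$, we get
\[
\E\exp\big(c\|\hat{\mx V}-\mx V^*\|_F^2/\kappa-G(\hat{\mx V})/4\big)\le|\mathcal N| .
\]
Conclude with Jensen's inequality and $\E G(\hat{\mx V})\le\E G(\mx V)=\E Y(\mx V-\mx V^*)$, which holds for every $\mx V\in\mathcal N$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Let $q=k(d_1+d_2)$ and $\varepsilon=1/(n_1n_2)$. Classify the parameters $(\mx B_r,\mx B_c)$ by the signs of the $k(n_1+n_2)$ entries of $\mx X_r\mx B_r$ and $\mx X_c\mx B_c$. Within a class, each $V_{tj}$ is a quadratic polynomial in the parameters. Refine the classes by the signs of $V_{tj}-i\varepsilon$ for $0\le i\le1/\varepsilon$.

By Warren's bound there are at most $\exp(Cq\log(n_1n_2))$ classes. Let $\mathcal N$ contain one matrix of $\mathcal V(\mx X_r,\mx X_c)$ from each class that has one. Every $\mx V^*$ in the model is within $\varepsilon$, entrywise, of some $\mx V\in\mathcal N$. For this matrix, $Y(\mx V-\mx V^*)\le n_2n_1^2\varepsilon^2\le1$. Proposition~\ref{prop:oracle} gives the first statement. For the upper bound in \eqref{eq:law}, take $d_1=n_1$ and $d_2=n_2$, and note that the risk never exceeds $1$.
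\end{proof}

\subsection{A polynomial-time algorithm}

Let $\mx A_j$ have one row $\sqrt{w_{|I|}}\,\mx 1_I^\top$ for each window $I$ of meter $j$. Let $y_j$ collect the values $\sqrt{w_{|I|}}\,b_{I,j}$, and let $v_j$ be column $j$ of $\mx V^*$. Then $y_j$ equals $\mx A_jv_j$ plus Gaussian noise with a known diagonal covariance $\Gamma_j\preceq\mx I$. We write $\mx A$ for an independent copy of $\mx A_j$. Define
\[
\mx C^*=\frac1{n_2}\sum_jv_jv_j^\top,\qquad
\mathcal C=\{\mx C\succeq0:\ C_{tt}\le1\text{ for all }t\},\qquad
\|\mx C\|_{\mathcal A}^2=\E\|\mx A\mx C\mx A^\top\|_F^2 .
\]
The matrix $\mx C^*$ belongs to $\mathcal C$ and has rank at most $k$.

\begin{algorithm}[ht]
\caption{Covariance matching and linear prediction}\label{algo}
\begin{algorithmic}[1]
\STATE Put each meter in a training set $\mathcal T$ independently with probability $1/2$.
\STATE Compute $\hat{\mx S}=\frac2{n_2}\sum_{j\in\mathcal T}\mx A_j^\top(y_jy_j^\top-\Gamma_j)\mx A_j$.
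\STATE Find $\hat{\mx C}\in\mathcal C$ that minimizes $\|\mx C\|_{\mathcal A}^2-2\langle\mx C,\hat{\mx S}\rangle$ to within $1/n_1$.
\STATE For $j\notin\mathcal T$, output $\hat{\mx C}\mx A_j^\top(\mx I+\mx A_j\hat{\mx C}\mx A_j^\top)^{-1}y_j$, clipped to $[-1,1]$.
\STATE Repeat steps 2--4 with $\mathcal T$ replaced by its complement.
\end{algorithmic}
\end{algorithm}

The quadratic form $\|\cdot\|_{\mathcal A}^2$ is determined by the probabilities that two given intervals are both windows. The renewal recursion computes these in polynomial time. Step~3 is then a convex quadratic problem over a bounded spectrahedron that contains a ball of radius $1/2$, so the ellipsoid method solves it in polynomial time \cite{gls}.

The matrix $\hat{\mx C}$ need not have low rank, and we do not prove that it approximates $\mx C^*$ entrywise. What makes the algorithm work is that a covariance matters only through its effect on the aggregates. Let
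\[
\Sigma_{\mx A}(\mx C)=\mx C-\mx C\mx A^\top(\mx I+\mx A\mx C\mx A^\top)^{-1}\mx A\mx C .
\]

\begin{lemma}\label{lem:gauss}
Under (A) and (B), every fixed $\mx C\in\mathcal C$ satisfies
\[
\E\Tr\Sigma_{\mx A}(\mx C)\lesssim\kappa\,\E\log\det(\mx I+\mx A\mx C\mx A^\top).
\]
\end{lemma}

\begin{proof}
Let $\delta$ be centered Gaussian with covariance $\mx C$, independent of $\mx A$. Since $Y(\delta)=\|\mx A\delta\|^2$, Theorem~\ref{th:key} implies
\[
\E_{\mx A}\E_\delta\exp\big(cN(\delta)/\kappa-\|\mx A\delta\|^2/2\big)\le1 .
\]
The inner expectation equals $\det(\mx I+\mx A\mx C\mx A^\top)^{-1/2}\,\E_{\delta'}e^{cN(\delta')/\kappa}$, where $\delta'$ is centered Gaussian with covariance $\Sigma_{\mx A}(\mx C)$. Jensen's inequality gives
\[
c\,\E N(\delta')/\kappa\le\tfrac12\E\log\det(\mx I+\mx A\mx C\mx A^\top).
\]
Given $\mx A$, each $\delta'_t$ has variance at most $1$, so $\E_{\delta'}N(\delta')\gtrsim\Tr\Sigma_{\mx A}(\mx C)$.
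\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Let $\mx D=\hat{\mx C}-\mx C^*$. We first show that
\begin{equation}\label{eq:cov}
\E\|\mx D\|_{\mathcal A}^2\lesssim1/n_1 .
\end{equation}
Consider the linear form $\zeta(\mx B)=\langle\mx B,\hat{\mx S}\rangle-\langle\mx B,\mx C^*\rangle_{\mathcal A}$ on symmetric matrices. It has mean zero, and it vanishes almost surely on the kernel of the seminorm $\|\cdot\|_{\mathcal A}$.

We have $\|\mx A_jv_j\|^2\le n_1^2$, and hence $\E[\|y_jy_j^\top-\Gamma_j\|_F^2\mid\mx A_j]\lesssim n_1^4$. By independence of the meters, $\E\zeta(\mx B)^2\lesssim n_1^4\|\mx B\|_{\mathcal A}^2/n_2$. Summing over an orthonormal basis of at most $n_1^2$ matrices, the dual norm of $\zeta$ satisfies $\E\|\zeta\|^2\lesssim n_1^6/n_2\le1/n_1$. Comparing $\hat{\mx C}$ with $\mx C^*$ in step~3 gives $\|\mx D\|_{\mathcal A}^2\le2\zeta(\mx D)+1/n_1$. This proves \eqref{eq:cov}.

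Now condition on $\mathcal T$ and on the training data. For a period $t$, let $\mx e_t$ be the corresponding canonical vector and define
\[
R_{\mx C}(\alpha)=(\mx e_t-\mx A^\top\alpha)^\top\mx C\,(\mx e_t-\mx A^\top\alpha)+\|\alpha\|^2 .
\]
This quadratic function has leading matrix $\mx I+\mx A\mx C\mx A^\top$ and minimum $\Sigma_{\mx A}(\mx C)_{tt}$. Step~4 predicts period $t$ by $\hat\alpha^\top y_j$, where $\hat\alpha$ minimizes $R_{\hat{\mx C}}$ for $\mx A=\mx A_j$.

Put $\bar{\mx C}=(\mx C^*+\hat{\mx C})/2\in\mathcal C$. Let $\bar\alpha$ minimize $R_{\bar{\mx C}}$, with minimum $\bar r=\Sigma_{\mx A}(\bar{\mx C})_{tt}$. Then $R_{\mx C^*}(\bar\alpha)+R_{\hat{\mx C}}(\bar\alpha)=2\bar r$, so
\[
(\bar\alpha-\hat\alpha)^\top(\mx I+\mx A\hat{\mx C}\mx A^\top)(\bar\alpha-\hat\alpha)=R_{\hat{\mx C}}(\bar\alpha)-R_{\hat{\mx C}}(\hat\alpha)\le2\bar r .
\]
On the event $\|\mx A\mx D\mx A^\top\|_F\le1$, we have $\mx I+\mx A\mx C^*\mx A^\top\preceq2(\mx I+\mx A\hat{\mx C}\mx A^\top)$. On this event, the triangle inequality gives
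\[
R_{\mx C^*}(\hat\alpha)\le\big(\sqrt{2\bar r}+\sqrt{4\bar r}\big)^2\le12\,\bar r .
\]
Off this event, clipping bounds the squared error of a column by $4n_1$.

The schedules outside $\mathcal T$ are still distributed as $\mx A$. Also $\sum_{j\notin\mathcal T}v_jv_j^\top\preceq n_2\mx C^*$ and $\Gamma_j\preceq\mx I$. The conditional expected squared error on the meters outside $\mathcal T$ is therefore at most
\[
n_2\Big(12\,\E_{\mx A}\Tr\Sigma_{\mx A}(\bar{\mx C})+4n_1\|\mx D\|_{\mathcal A}^2\Big).
\]
The matrix $\mx A\mx C^*\mx A^\top$ has rank at most $k$ and trace at most $n_1^2$. By concavity of $\log\det$,
\[
\log\det(\mx I+\mx A\bar{\mx C}\mx A^\top)\le k\log(1+n_1^2)+\sqrt{n_1}\,\|\mx A\mx D\mx A^\top\|_F .
\]
Lemma~\ref{lem:gauss} and \eqref{eq:cov} now bound the expected squared error by $Cn_2\kappa k\log n_1$. The meters in $\mathcal T$ are treated in the same way.
\end{proof}

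\section{Performance of reading schedules}\label{sec:schedules}

We verify Table~\ref{table}, taking $h$ to be an integer. All four schedules satisfy (A) with $K=4$. The first two satisfy (B) for every $\sigma$, and the last two when $\sigma=0$ or $\sigma\ge1$. We use the standard bound
\begin{equation}\label{eq:unif}
2\,\E\sin^2(\omega U/2)\ge1-|\E e^{\mathrm i\omega U}|\gtrsim\min(1,r^2\omega^2),\qquad0<\omega\le\pi,
\end{equation}
for $U$ uniform on $r\ge2$ consecutive integers.

\subsection{Periodic and perturbed readings}

If $L=h$, then $e_0(2\pi/h)=0$ and $\kappa=\infty$. The risk stays bounded away from zero however many meters and periods are observed, although different meters are read on different days.

Let $L$ be uniform on $\{h-J,\dots,h+J\}$. For $\omega\le1/h$ we have $e_0(\omega)\asymp h^2\omega^2$. For $\omega\ge1/h$, \eqref{eq:unif} gives $e_0(\omega)\gtrsim J^2/h^2$. In the other direction, $e_0(2\pi/h)=\E\sin^2(\pi(L-h)/h)\lesssim J^2/h^2$. Hence $\tau\asymp h^3/J^2$. Next, $e_1\asymp e_0/h$, while $e_0(\omega)\gtrsim\omega^2$ by \eqref{eq:unif} and $e_0(\pi)\le1$. Hence $\nu\asymp\sigma^2h^2$.

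\begin{rem}
The perturbations must accumulate from one reading to the next. Suppose instead that each meter has a fixed day of the cycle, and that all its readings fall within $h/32$ of that day. For $\omega'=2\pi/h$, any two of its readings then have phases within $\pi/8$ of each other. If $n_1\ge Ch$, the pattern in Case~2 of Lemma~\ref{lem:hidden} can be used with $m=n_1$. The minimax risk without side information again stays bounded away from zero.
\end{rem}

\subsection{Random readings}

If each date is read independently with probability $1/h$, the gaps are geometric. With $x=\sin^2(\omega/2)$, summing the series gives
\[
e_0(\omega)=\frac{h(2h-1)x}{1+4h(h-1)x},\qquad
e_1(\omega)=\frac{\log\big(1+4h(h-1)x\big)}{4(h-1)} .
\]
Thus $\tau\asymp h$. The ratio $x/e_1$ increases with $x$, so
\[
\nu=\frac{2\sigma^2h(h-1)}{\log(2h-1)} .
\]

\subsection{Paired readings}

For the last schedule of Table~\ref{table}, the uniform component gives $e_0(\omega)\gtrsim\min(1,h^2\omega^2)$ by \eqref{eq:unif}. The gaps of length one give $e_1(\omega)\ge\frac12\sin^2(\omega/2)$. Hence $\kappa\asymp h(1+\sigma^2)$. Every renewal schedule has $\kappa\ge h(1+\sigma^2)$, so this order is optimal. Up to logarithms, the resulting rate is the one obtained when a fraction $1/h$ of the individual entries is observed directly \cite{klt}.

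\section{Conclusion}

The accuracy of low-rank recovery from temporal aggregates is governed by one explicit constant of the reading schedule. This constant explains the gap between periodic and random readings observed in \cite{mei17,mei19}. It also shows how much irregularity closes that gap, and identifies a schedule that does better than both.

Three limitations remain. The bounds differ by a logarithmic factor, and without side information we show that they match only for $n_2\ge n_1$. The polynomial-time guarantee needs $n_2\ge n_1^7$, and we do not know whether the rate can be attained efficiently when $n_2\asymp n_1$. Finally, our lower bounds apply to the alternating algorithms of \cite{mei17,mei19}, but we do not prove that those algorithms attain the rate.

\end{document}
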